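# The complexity of local convergence under error bounds for KKT systems

Claude

*Autonomous unpublished manuscript*

**Abstract** For optimization with equality constraints, a local Lipschitzian error bound is enough to make a suitable Newton-type method converge quadratically. With inequality constraints, the known methods with tractable subproblems need further assumptions when primal solutions are not isolated. We show that the obstacle is computational. For polynomial data of degree at most four, a polynomial-time iteration satisfying the usual step and quadratic-decrease estimates under the error bound alone, with constants at most exponential in the problem size, exists if and only if P = NP. For smooth data we allow arbitrary constants and neighborhoods. Unless coNP ⊆ ∃ℝ, no memoryless one-point method whose subproblem is an always solvable polynomial system of polynomial size has a local one-step superlinear estimate under the error bound alone. For an isolated primal solution, the error bound means that the multiplier is noncritical. If that multiplier also satisfies second-order sufficiency, we obtain linear convergence with a radius and an evaluation count that depend only on the error bound and smoothness constants. Without that condition, the error of an exponentially close starting point cannot be halved in polynomial time unless NP = RP. In all our hard problems the error bound and smoothness constants are absolute, and the solutions are global minimizers satisfying the Mangasarian–Fromovitz constraint qualification and quadratic growth.

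**Keywords** Constrained optimization · Error bound · Noncritical multipliers · Second-order sufficiency · Newton-type methods · Computational complexity

**Mathematics Subject Classification (2020)** 90C30 · 90C33 · 90C60 · 65K05

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ \ g(x)\le 0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$ and $g:\mathbf R^n\to\mathbf R^m$ have locally Lipschitz second derivatives. Write $G=(h,g)$, $y=(\lambda,\mu)$ and $u=(x,y)$, and let $L(u)=f(x)+\langle y,G(x)\rangle$ be the Lagrangian. The set $S$ of Karush–Kuhn–Tucker (KKT) pairs is the zero set of the residual

$$\sigma(u)=\big\|\big(\nabla_xL(u),\ h(x),\ \min\{\mu,-g(x)\}\big)\big\|. \tag{2}$$

For $\bar u=(\bar x,\bar y)\in S$, let $\mathcal M$ be the set of all multipliers at $\bar x$. The critical cone $\mathcal C$ consists of the directions $\xi$ with $f'(\bar x)\xi\le0$, $h'(\bar x)\xi=0$, and $g_i'(\bar x)\xi\le 0$ for all active $i$. The second-order sufficient condition (SOSC) at $\bar u$ is

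$$\langle\nabla^2_{xx}L(\bar u)\xi,\xi\rangle>0\quad\forall\,\xi\in\mathcal C\setminus\{0\}. \tag{3}$$

The multiplier $\bar y$ is *noncritical* if $0$ is the only stationary point of this quadratic form on $\mathcal C$, which is a weaker requirement.

We measure conditioning by a single number $\kappa\ge1$.

**Definition 1** A pair $\bar u\in S$ is *$\kappa$-calm* if the full derivatives $L'$ and $L''$ are $\kappa$-Lipschitz on the ball $\mathbf B(\bar u,1/\kappa)$ and

$$\operatorname{dist}(u,S)\le\kappa\,\sigma(u)\quad\forall\,u\in\mathbf B(\bar u,1/\kappa). \tag{4}$$

It is *$\kappa$-noncritical* if this holds with $\{\bar x\}\times\mathcal M$ in place of $S$.

Two results of Izmailov and Solodov will be used. First, $\bar y$ is noncritical exactly when $\bar u$ is $\kappa$-noncritical for some $\kappa$ [12, Remark 1 and Proposition 3]. Second, a noncritical multiplier that satisfies (3) with a nonstrict inequality satisfies SOSC [12, Proposition 4].

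The local theory of methods for degenerate problems seeks to derive from (4), with as few other assumptions as possible, the estimates

$$\|u^+-u\|\le\Gamma\operatorname{dist}(u,S),\qquad \operatorname{dist}(u^+,S)\le\Gamma\operatorname{dist}(u,S)^2 \tag{5}$$

for the successor $u^+$ of every $u$ near $\bar u$. They imply quadratic convergence; see Fischer [9]. For smooth equations, and thus for $m=0$, the Levenberg–Marquardt method needs nothing beyond the error bound [18]. For Wright's stabilized SQP method [17], SOSC is sufficient [7]. It was shown in [12] that noncriticality is sufficient when $m=0$, whereas with inequalities the subproblems may be unsolvable near a noncritical multiplier, even at a minimizer. Related results for composite problems appear in [11].

Those counterexamples concern one particular subproblem, and later work changed the subproblem. The LP-Newton method [5] converges quadratically near every noncritical multiplier, and more generally when an error bound holds separately for each smooth piece of the KKT system [10]. Two questions remain.

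1. For nonisolated primal solutions, the piecewise condition is stronger than (4). Can some method with tractable subproblems work under (4) alone?
2. For a noncritical multiplier, the analysis is confined to a neighborhood that shrinks with the smallest nonzero component of $\bar\mu$ or $g(\bar x)$. Can some tractable method have a radius of convergence controlled by $\kappa$?

We answer both questions in the negative, subject to complexity conjectures. Under SOSC, however, the second answer becomes positive.

Section 2 gives the positive result. If a $\kappa$-noncritical pair satisfies SOSC, the error can be halved with $O(\kappa^{12})$ gradient evaluations throughout a ball of radius $10^{-4}\kappa^{-11}$ (Theorem 1). Section 3 constructs the hard problems. They have $\kappa$ equal to an absolute constant $\kappa_0$, and their solutions are global minimizers satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ).

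In Sect. 4 we show that, unless NP = RP, the error cannot be halved in polynomial time even exponentially close to a $\kappa_0$-noncritical pair (Theorem 2). Section 5 treats the first question. For data of degree at most four, (5) can be achieved in polynomial time under (4), with at most exponential constants, if and only if P = NP (Theorem 3). For a class of one-point methods with always solvable subproblems, we exclude one-step superlinear estimates on any neighborhood, unless coNP ⊆ ∃ℝ (Theorem 4). The negative results concern the progress made in each iteration. They do not apply to schemes that may spend exponentially many iterations on an initial search.

Complementarity problems have long been known to be NP-hard [4], and we use the classical encoding of Boolean variables by complementary pairs. Hardness is also known for testing local optimality [13], finding local minimizers [1], and finding KKT points [6]. To our knowledge, these results do not address problems that are promised to be well conditioned near a given starting point. A close starting point can be produced by scaling. The difficulty is to obtain an error bound that depends on neither the scale nor the dimension.

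Norms are Euclidean unless marked otherwise, balls are closed, and minima of vectors are componentwise. The projection onto $\mathbf R^l\times\mathbf R^m_+$ is denoted by $\Pi$, and $e$ is a vector of ones.

## 2 Uniform local convergence under second-order sufficiency

For $c>0$, the augmented Lagrangian is

$$\begin{aligned}L_c(x,y)&=f(x)+\frac{\|\Pi(y+cG(x))\|^2-\|y\|^2}{2c}\\&=\min_{s\ge0}\Big\{f(x)+\langle y,G(x)+(0,s)\rangle+\frac c2\|G(x)+(0,s)\|^2\Big\}.\end{aligned} \tag{6}$$

Put $y^+=\Pi(y+cG(x))$. Then $\nabla_xL_c(x,y)=\nabla_xL(x,y^+)$ and $y^+=\Pi(y^++G(x)-(y^+-y)/c)$. The last two blocks in (2) have the same norm as $y-\Pi(y+G(x))$. Since $\Pi$ is nonexpansive,

$$\sigma(x,y^+)\le\|\nabla_xL_c(x,y)\|+\|y^+-y\|/c. \tag{7}$$

Under SOSC, $\bar x$ is a local minimizer of $L_c(\cdot,\bar y)$ for large $c$, and the method of multipliers converges locally [8]. We need constants that depend on $\kappa$ only. Let $\bar u$ be $\kappa$-noncritical and set $\Sigma=\{\bar x\}\times\mathcal M$. We work in the range

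$$c\ge8\kappa^3,\qquad \|y-\bar y\|\le\frac1{4\kappa},\qquad \|x-\bar x\|\le\rho_c:=\frac1{4c\kappa^2}. \tag{8}$$

Because $\bar y=\Pi(\bar y+cG(\bar x))$, we have $\|y^+-\bar y\|\le1/(2\kappa)$ in this range. Hence $(x,y^+)\in\mathbf B(\bar u,1/\kappa)$, and $\nabla_xL_c$ is $2c\kappa^2$-Lipschitz in $x$ and $\kappa$-Lipschitz in $y$.

**Lemma 1** *Assume (8), and put $\nu=\operatorname{dist}(y,\mathcal M)$ and $D=\operatorname{dist}((x,y^+),\Sigma)$. Then*

$$\|y^+-y\|\le\nu+\sqrt{2c\kappa}\,D,\qquad D\le2\kappa\big(\|\nabla_xL_c(x,y)\|+\nu/c\big). \tag{9}$$

*Proof* Let $y^0$ and $\hat y$ be the projections of $y$ and $y^+$ onto $\mathcal M$. Both lie within $1/(2\kappa)$ of $\bar y$. The projection inequality for $y^+$ gives

$$\langle y^+-y,y^+-y^0\rangle\le c\langle G(x),y^+-\hat y\rangle+c\langle G(x),\hat y-y^0\rangle.$$

Since $\langle G(\bar x),y^+\rangle\le0=\langle G(\bar x),\hat y\rangle$, we have

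$$\langle G(x),y^+-\hat y\rangle\le\langle G(x)-G(\bar x),y^+-\hat y\rangle\le\kappa D^2.$$

The functions $L(\cdot,\hat y)$ and $L(\cdot,y^0)$ both have value $f(\bar x)$ and zero gradient at $\bar x$. Therefore

$$\langle G(x),\hat y-y^0\rangle=L(x,\hat y)-L(x,y^0)\le\kappa D^2.$$

Thus $\|y^+-y\|(\|y^+-y\|-\nu)\le2c\kappa D^2$, which gives the first estimate. Substituting it into (7) and applying the error bound, we get

$$D\le\kappa\|\nabla_xL_c(x,y)\|+\kappa\nu/c+\sqrt{2\kappa^3/c}\,D.$$

The last coefficient is at most $1/2$. □

The next lemma combines the familiar gradient-flow derivation of growth from a gradient inequality with a connectedness argument. It does not require knowing on what neighborhood the origin is a minimizer.

**Lemma 2** *Let $\psi$ have a $\Lambda$-Lipschitz gradient on $\mathbf B(0,\rho)$, and let $\|\nabla\psi(\xi)\|\ge\omega\|\xi\|$ there, where $0<\omega<\Lambda$. If $\psi(0)=0$ and $0$ is a local minimizer, then*

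$$\psi(\xi)\ge\frac\omega2\|\xi\|^2\quad\text{whenever } \|\xi\|\le\rho':=\rho\sqrt{\omega/(2\Lambda)}.$$

*Proof* Along a solution of $\dot\xi=-\nabla\psi(\xi)$ inside the ball,

$$-\frac{d}{dt}\psi(\xi)=\|\nabla\psi(\xi)\|^2\ge\omega\|\xi\|\,\|\dot\xi\|\ge\frac\omega2\Big|\frac d{dt}\|\xi\|^2\Big|. \tag{10}$$

A trajectory starting in $\mathbf B(0,\rho')$ has initial value at most $\Lambda\rho'^2/2=\omega\rho^2/4$. Reaching the boundary of $\mathbf B(0,\rho)$ would decrease $\psi$ by at least $\omega(\rho^2-\rho'^2)/2>\omega\rho^2/4$. So either $\psi$ becomes negative at an interior point, or the trajectory exists for all time with $\psi\ge0$. In the second case $\int\|\xi\|^2dt<\infty$ and $\dot\xi$ is bounded, so $\xi(t)\to0$.

The starting points of the first kind form a relatively open set. So do those of the second kind. Indeed, the same argument on a small ball where $\psi\ge0$ shows that a whole neighborhood of $0$ is attracted to $0$. The two sets are disjoint, the second contains $0$, and $\mathbf B(0,\rho')$ is connected. Hence all these trajectories tend to $0$, and it remains to integrate (10). □

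**Proposition 1** *Let $\bar u$ be $\kappa$-noncritical and satisfy SOSC. For $c=8\kappa^3$ and every $y\in\mathcal M\cap\mathbf B(\bar y,1/(4\kappa))$,*

$$L_c(x,y)\ge f(\bar x)+\frac{\|x-\bar x\|^2}{4\kappa}\quad\text{whenever }\|x-\bar x\|\le\frac1{256\kappa^8}. \tag{11}$$

*Proof* Consider the connected parameter set

$$\Theta=[8\kappa^3,\infty)\times\big(\mathcal M\cap\mathbf B(\bar y,1/(4\kappa))\big).$$

For $(c,y)\in\Theta$ put $\psi_{c,y}(\xi)=L_c(\bar x+\xi,y)-f(\bar x)$. By Lemma 1 with $\nu=0$, this function satisfies all assumptions of Lemma 2 except possibly local minimality, with $\omega=1/(2\kappa)$, $\Lambda=2c\kappa^2$ and $\rho=\rho_c$.

Let $\Theta_0$ be the set of parameters for which $0$ is a local minimizer. It contains $(c,\bar y)$ for large $c$. It is closed, because the conclusion of Lemma 2 passes to the limit.

It is also open in $\Theta$. For a parameter in $\Theta_0$, the function is positive on a small sphere about $0$, and this persists for nearby parameters. For those parameters the minimum over the enclosed ball is attained at an interior stationary point, which can only be $0$. Thus $\Theta_0=\Theta$, and Lemma 2 gives (11). □

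Fix $c=8\kappa^3$, $\Lambda=16\kappa^5$ and $T=\lceil2^{18}\kappa^{12}\rceil$. One iteration from $(x,y)$ starts with $x_0=x$ and computes

$$x_{j+1}=x_j-\Lambda^{-1}\nabla_xL_c(x_j,y),\qquad j=0,\dots,T-1. \tag{12}$$

It then selects a point $x^+$ of least gradient norm among $x_0,\dots,x_{T-1}$ and returns $(x^+,\Pi(y+cG(x^+)))$.

**Theorem 1** *Let $\bar u$ be $\kappa$-noncritical and satisfy SOSC. If $\|u^0-\bar u\|\le10^{-4}\kappa^{-11}$, the iterates just defined converge to a point of $\Sigma$, and*

$$\operatorname{dist}(u^{k+1},\Sigma)\le\tfrac38\operatorname{dist}(u^k,\Sigma)\quad\text{for all }k\ge0.$$

*Proof* Consider $(x,y)$ with $\|y-\bar y\|\le1/(4\kappa)$ and $\delta=\operatorname{dist}((x,y),\Sigma)\le10^{-4}\kappa^{-11}$. Let $y^0$ be the projection of $y$ onto $\mathcal M$, and put $\psi=L_c(\cdot,y)-L_c(\bar x,y)$. The gradients of $\psi$ and $L_c(\cdot,y^0)$ differ by at most $\kappa\delta$. Hence $\psi(x_0)\le\Lambda\delta^2$. Moreover, for $x'$ in the ball of (11) and $t=\|x'-\bar x\|$,

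$$\psi(x')\ge\frac{t^2}{4\kappa}-\kappa\delta t\ge\frac{t^2}{8\kappa}-\Lambda\delta^2.$$

If such a point has $\psi(x')\le\Lambda\delta^2$, then $t\le16\kappa^3\delta$. A step (12) from it has length at most $t+\delta$. The step therefore ends within $33\kappa^3\delta\le1/(256\kappa^8)$ of $\bar x$, and it decreases $\psi$ by at least $\|\nabla\psi(x')\|^2/(2\Lambda)$.

By induction this applies to all the steps (12). Their total decrease is at most $2\Lambda\delta^2$, so

$$\|\nabla\psi(x^+)\|\le2\Lambda\delta/\sqrt T\le\delta/(16\kappa).$$

By (9), the new distance is at most $3\delta/8$, and the multiplier moves by at most $3\kappa^2\delta$. Summing these displacements keeps all multipliers within $7\kappa^2\|u^0-\bar u\|\le1/(4\kappa)$ of $\bar y$. The argument thus applies at every iteration, and the sequence converges. □

The maps in (12) are $2$-Lipschitz, so rounding errors grow within an iteration by a factor depending only on $\kappa$. For fixed $\kappa$ and rational polynomial data of bounded degree, accuracy $\varepsilon$ is therefore reached in time polynomial in the input length and $\log(1/\varepsilon)$.

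At a minimizer satisfying MFCQ, the assumption of SOSC in Theorem 1 can fail only if some other multiplier is critical. For a unique multiplier this goes back to Bonnans [3].

**Proposition 2** *Let $\bar x$ be a local minimizer satisfying MFCQ. If no multiplier in $\mathcal M$ is critical, then every multiplier in $\mathcal M$ satisfies SOSC.*

*Proof* Fix $\bar y\in\mathcal M$. By [12, Proposition 4], it suffices to exclude a direction $\xi\in\mathcal C$ with $\langle\nabla_{xx}^2L(\bar u)\xi,\xi\rangle<0$. Suppose there is one. Take a ball about $\bar x$ on which $\bar x$ solves (1). Let $x_c$ minimize $L_c(x,\bar y)+\|x-\bar x\|^4$ over this ball, with optimal value $V_c$.

In (6), take $x=\bar x+t\xi$ and $s=-g(\bar x)-tg'(\bar x)\xi$. For small $t>0$ we have $s\ge0$ and $\langle\bar\mu,s\rangle=0$. Hence

$$V_c\le f(\bar x)+\tfrac12t^2\langle\nabla_{xx}^2L(\bar u)\xi,\xi\rangle+o(t^2)+O(ct^4).$$

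Choosing $t$ as a small fixed multiple of $c^{-1/2}$ gives $V_c\le f(\bar x)-\eta/c$ for some $\eta>0$ and all large $c$.

By (6), every limit point of $x_c$ is feasible and satisfies $f(x)+\|x-\bar x\|^4\le f(\bar x)$. Thus $x_c\to\bar x$. For large $c$, the vector $y_c=\Pi(\bar y+cG(x_c))$ vanishes on inactive indices, and $\|\nabla_xL(x_c,y_c)\|=4\|x_c-\bar x\|^3$. MFCQ makes $y_c$ bounded, so a subsequence tends to a multiplier. The error bound at that multiplier and (7) give $\|x_c-\bar x\|=O(1/c)$ along the subsequence. But then $V_c\ge L(x_c,\bar y)\ge f(\bar x)-O(c^{-2})$, a contradiction. □

## 3 A family of well-conditioned problems

We use the following consequence of Paradise's construction of smooth, strong and canonical probabilistically checkable proofs.

**Theorem A** ([14]) *There are constants $\gamma>0$ and $D_0$, and a polynomial-time transformation of 3CNF formulas into 3CNF formulas, with the following properties. It preserves the number of satisfying assignments. Each variable occurs at most $D_0$ times in the output. If the output is satisfiable, every assignment at Hamming distance $k$ from its set of satisfying assignments violates at least $\gamma k$ clauses.*

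Let $\varphi$ be an output of this transformation. In this section all constants in $O(\cdot)$ are absolute.

Add two auxiliary Boolean variables for each clause. Represent each Boolean variable and its negation by a pair of coordinates in $\mathbf R^N$, and let $P$ be the permutation matrix that exchanges the coordinates of every pair. Define a system $Az=e$ by two kinds of equations:

- the coordinates of each pair sum to $1$;
- for each clause, the sum of its literals minus $s+2s'$ equals $1$, where $s,s'$ are its auxiliary variables.

A clause equation has exactly one Boolean solution $(s,s')$ if the clause is satisfied, and none otherwise. Thus

$$Z=\{z\in\{0,1\}^N\mid Az=e\}$$

is in bijection with the satisfying assignments of $\varphi$. The absolute row and column sums of $A$ are bounded, so $\|A\|=O(1)$.

**Lemma 3** *If $Z\ne\emptyset$, then for all $\tau\ge0$ and $v\in\mathbf R^N$,*

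$$\operatorname{dist}(v,\tau Z)=O\big(\|Av-\tau e\|+\|\min\{v,Pv\}\|\big).$$

*Proof* Denote the expression in parentheses by $R$. Define $z$ by placing $1$ at a largest coordinate of each pair of $v$ and $0$ at the other. If $v_i\ge v_{i'}$ form a pair, then $v_{i'}$ is a component of $\min\{v,Pv\}$, and $|v_i-\tau|\le|v_i+v_{i'}-\tau|+|v_{i'}|$. Hence $\|v-\tau z\|=O(R)$, and so $\tau\|Az-e\|=O(R)$.

Suppose $z$ violates $k$ clause equations, so that $k\le\|Az-e\|^2$. The corresponding assignment violates at most $k$ clauses. It can therefore be made satisfying by changing at most $k/\gamma$ variables. Auxiliary variables then need to be changed in at most $k+D_0k/\gamma$ clauses. Thus $\operatorname{dist}(z,Z)=O(\|Az-e\|)$, and the assertion follows. □

Put

$$B=\begin{pmatrix}A\\-A\end{pmatrix},\qquad d=\begin{pmatrix}e\\-e\end{pmatrix},$$

and let $K\ge N\ge4$ be the number of rows of $B$. Given a smooth function $\tau:\mathbf R\to\mathbf R_+$, introduce variables $x=(a,v,w,t)\in\mathbf R\times\mathbf R^N\times\mathbf R^K\times\mathbf R$ and write $r=Bv-\tau(a)d$. Our problem is

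$$\begin{aligned}\text{minimize }\ &t\\ \text{subject to }\ &F_1:=\tfrac12\langle Pv,v\rangle+\langle w,r\rangle-\tfrac12\|w\|^2\le t,\\ &F_2:=\tfrac12\langle Pv,v\rangle+\tfrac12\|r\|^2+\tfrac12\|w\|^2\le t,\\ &v\ge0,\quad w\ge0.\end{aligned} \tag{13}$$

The function $F_2$ makes the intended solutions minimizers, while $F_1$ removes all other nearby KKT pairs. Negative curvature at a weakly active bound, as in $F_1$, is the mechanism of Bonnans' example [3], reproduced in [12, Example 1]. Here it serves to enforce the overdetermined system $r=0$.

Let $y=(\alpha,\beta,p,q)$ be the multipliers of the four groups of constraints. Then

$$\begin{aligned}\nabla_aL&=-\tau'(a)\langle d,\alpha w+\beta r\rangle, &\nabla_vL&=(\alpha+\beta)Pv+B^{\mathsf T}(\alpha w+\beta r)-p,\\ \nabla_tL&=1-\alpha-\beta, &\nabla_wL&=\alpha r-(\alpha-\beta)w-q.\end{aligned} \tag{14}$$

Define

$$\begin{aligned}X&=\{(a,\tau(a)z,0,0)\mid a\in\mathbf R,\ z\in Z\},\\ S_0&=\{(a,\tau(a)z,0,0;\ 1-\beta,\beta,\tau(a)Pz,0)\mid a\in\mathbf R,\ z\in Z,\ \beta\in[0,1]\}.\end{aligned}$$

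**Proposition 3** *There is an absolute integer constant $\kappa_0\ge4$ such that the following hold whenever $Z\neq\emptyset$.*

*(a) The set of global minimizers of (13) is $X$, and the KKT pairs over $X$ form $S_0$. Every feasible point satisfies MFCQ. Feasible points with $t\le1$ satisfy the quadratic growth estimate $\operatorname{dist}(x,X)^2\le\kappa_0t$.*

*(b) Let $\bar u\in S_0$ have $a=\bar a$ and $(\alpha,\beta)=(1,0)$. Suppose that $\tau$ and its first three derivatives are at most $1/K$ in absolute value on $[\bar a-1,\bar a+1]$. Then $L'$ and $L''$ are $\kappa_0$-Lipschitz on $\mathbf B(\bar u,1/4)$, and $\operatorname{dist}(u,S_0)\le\kappa_0\sigma(u)$ on this ball.*

*Both assertions remain true if $\tau$ is constant and the variable $a$ is deleted.*

*Proof* (a) At a feasible point,

$$2t\ge2F_2\ge\|\min\{v,Pv\}\|^2+\|r\|^2+\|w\|^2,$$

while $F_1=F_2=0$ on $X$. Together with Lemma 3, this identifies the minimizers and proves the growth estimate. The multipliers are read off from (14). A direction that increases all components of $v$ and $w$, and increases $t$ sufficiently fast, verifies MFCQ.

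(b) On the ball, the norms of $v$, $w$, $\tau(a)z$ for $z\in Z$, and $\tau^{(k)}(a)d$ for $k\le3$ are at most $1$. Since $\|B\|=O(1)$, the second and third derivatives of $L$ have norms $O(1)$. Also $\alpha\ge3/4$ and $\theta:=\alpha-\beta\in[1/2,3/2]$. Write $\sigma=\sigma(u)$.

By (14), the vector $s=\min\{w,\alpha r-\theta w\}$ satisfies $\|s\|\le2\sigma$. For every $j$,

$$\alpha r_j\ge(1+\theta)s_j,\qquad s_j\le w_j\le(\alpha r_j-s_j)/\theta.$$

The components of $r$ occur in opposite pairs, so the first inequalities give $\|r\|=O(\sigma)$. The others then give $\|w\|=O(\sigma)$.

The formulas for $\nabla_vL$ and $\nabla_tL$ now yield $\|p-Pv\|=O(\sigma)$, and hence $\|\min\{v,Pv\}\|=O(\sigma)$. By Lemma 3, some $z\in Z$ satisfies

$$\|v-\tau(a)z\|+\|p-\tau(a)Pz\|=O(\sigma).$$

Since $\langle Pv,v\rangle=\langle P(v-\tau(a)z),v+\tau(a)z\rangle$, we obtain $|F_1|=O(\sigma)$. The inequality $|\min\{\alpha,t-F_1\}|\le\sigma$ implies that either $|t-F_1|\le\sigma$ or $\sigma\ge3/4$. In both cases $|t|=O(\sigma)$.

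Finally, $-\sigma\le\beta\le1/4$ and $|1-\alpha-\beta|\le\sigma$. Thus $u$ is within $O(\sigma)$ of the point of $S_0$ with parameters $a$, $z$ and $\max\{\beta,0\}$. The component $\nabla_aL$ was not used, so the proof also covers the deletion of $a$. □

Given $u$, put $z_i=1$ if $v_i>(Pv)_i$ and $z_i=0$ otherwise. We say that $u$ *reveals a solution* if this vector belongs to $Z$. This is easy to test, and it certifies that $\varphi$ is satisfiable. If $\hat u\in S_0$ has first component $\hat a$, then

$$\|u-\hat u\|<\tau(\hat a)/2\quad\Longrightarrow\quad u\text{ reveals a solution}. \tag{15}$$

*Remark 1* Theorem A is needed only to make $\kappa_0$ absolute. For an arbitrary 3CNF formula, the same proofs give constants polynomial in its length.

## 4 Noncritical multipliers

We can now show what is lost when SOSC is removed from Theorem 1.

**Theorem 2** *Let $\pi$ be a polynomial with positive integer coefficients. Suppose that a randomized polynomial-time algorithm has the following property. Given a problem (1) with rational quadratic data, and a rational point $u$ within $2^{-\pi(n)}$ of a $\kappa_0$-noncritical pair $(\bar x,\bar y)$, it returns with probability at least $1/2$ a point $u^+$ such that*

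$$\operatorname{dist}(u^+,\{\bar x\}\times\mathcal M)\le\tfrac12\operatorname{dist}(u,\{\bar x\}\times\mathcal M).$$

*Then* NP = RP. *This remains true if the property is required only when $\bar x$ is the unique global minimizer, MFCQ and quadratic growth with an absolute constant hold at $\bar x$, and $\mathcal M$ is a segment.*

*Proof* By the Valiant–Vazirani theorem [16], it suffices to distinguish uniquely satisfiable formulas from unsatisfiable ones in randomized polynomial time, never accepting the latter. Apply Theorem A, and form (13) without the variable $a$ and with $\tau=2^{-\pi(n)}/K$.

Suppose that $Z=\{z\}$. By Proposition 3, the pair

$$\bar u=(\tau z,0,0;\ 1,0,\tau Pz,0)$$

is $\kappa_0$-noncritical and has all the additional properties. The point $u^0=(0,0,0;1,0,0,0)$ does not depend on $z$, and $\|u^0-\bar u\|=\tau\sqrt N\le2^{-\pi(n)}$.

Call the algorithm repeatedly. After each call, reset $(\alpha,\beta)$ to $(1,0)$ and round the other components with total error at most $\tau/8$. After resetting, the distance to $\bar u$ equals the distance to $\{\bar x\}\times\mathcal M$, and resetting does not increase the latter. So as long as the calls succeed,

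$$\|u^{k+1}-\bar u\|\le\tfrac12\|u^k-\bar u\|+\tau/8.$$

The points remain admissible inputs. After $O(\log N)$ calls the error is below $\tau/2$, so the last point reveals a solution by (15).

All these calls succeed with probability at least $N^{-O(1)}$, which polynomially many repetitions amplify to $1/2$. Abort a run if it produces a point of norm greater than $3$. The running time is then polynomial for every formula. Accept only if a solution is revealed. □

*Remark 2* In these problems the other endpoint of $\mathcal M$, with $(\alpha,\beta)=(0,1)$, satisfies SOSC. Indeed, critical directions have $\xi_t=0$, and $\xi_v$ vanishes off the support of $z$. The quadratic form in (3) is therefore $\|B\xi_v\|^2+\|\xi_w\|^2\ge\|\xi\|^2$. So Theorem 1 needs its two assumptions at the *same* multiplier.

Proposition 2 predicts a critical multiplier, and the midpoint of $\mathcal M$ is one: its Hessian annihilates the critical direction $(\xi_v,\xi_w,\xi_t)=(0,e,0)$. It lies at distance $1/\sqrt2$ from $\bar y$.

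There is no conflict with the convergence results of [10]. The nonzero components of $\bar v$ and $\bar p$ equal $\tau$, so $u^0$ is outside the region where the active constraints can be read off. Theorem 1 requires no such identification.

## 5 Consequences for Newton-type methods

We now keep the variable $a$, so that primal solutions are not isolated. If $\tau$ has an isolated zero, a single problem contains the instances of Sect. 4 at arbitrarily small scales. Shrinking the neighborhood then no longer helps. Throughout this section,

$$u(a)=(a,0,0,0;\ 1,0,0,0).$$

If $Z\ne\emptyset$, then $\operatorname{dist}(u(a),S)\le\sqrt N\,\tau(a)$.

**Theorem 3** *Consider problems (1) with rational polynomial data of degree at most four, and let $s\ge n+l+m$ be the encoding length. The following statements are equivalent.*

*(a)* P = NP.

*(b) There are a polynomial $\pi$ and a deterministic polynomial-time algorithm, mapping a problem and a rational point $u$ to a point $u^+$, with the following property. Whenever $\bar u$ is $\kappa$-calm and $\Gamma=(2\kappa)^{\pi(s)}$, the estimates (5) hold for all rational $u\in\mathbf B(\bar u,1/\Gamma)$.*

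*Proof* Assume (b). We may take $\pi$ to have positive integer coefficients. Given a formula, apply Theorem A and form (13) with $\tau(a)=a^2/(2K)$. Put $\Gamma=(2\kappa_0)^{\pi(s)}$ and $a=1/(8K\Gamma)$, and run the algorithm once from $u(a)$. This input has polynomial length.

If the formula is satisfiable, then $\bar u=u(0)$ is $\kappa_0$-calm and $\operatorname{dist}(u(a),S)\le a^2$. Let $\hat u$ be a point of $S$ nearest to $u^+$. By (5),

$$\|u^+-\hat u\|\le\Gamma a^4,\qquad\|\hat u-u(a)\|\le2\Gamma a^2\le a/2.$$

Thus $\hat u\in\mathbf B(\bar u,1/4)$, and Proposition 3(b) gives $\hat u\in S_0$. Its first component satisfies $\hat a\ge a/2$, so

$$\tau(\hat a)/2\ge a^2/(16K)>\Gamma a^4.$$

By (15), $u^+$ reveals a solution. For an unsatisfiable formula no point does so. Hence P = NP.

Now assume (a). We use the LP-Newton subproblem of [5], but keep the minimum operation unlinearized. Let $R(\Delta)$ be the vector in (2) at $u+\Delta$, with $L'(u+\Delta)$ replaced by $L'(u)+L''(u)\Delta$; recall that $L'=(\nabla_xL,G)$. If $R(0)=0$, return $u$. Otherwise return $u+\Delta$, where $\Delta$ solves

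$$\text{minimize }\ \max\big\{\|R(\Delta)\|_\infty,\ \|R(0)\|_\infty\|\Delta\|_\infty\big\}. \tag{16}$$

Specifying which argument attains each minimum splits (16) into $2^m$ linear programs of polynomial size. It therefore has a rational solution of polynomial length, and under (a) one can be found in polynomial time.

Write $k=n+l+m$ and $\delta=\operatorname{dist}(u,S)$, and suppose that $\|u-\bar u\|\le1/(4\kappa^6k^2)$. Then $\delta/\kappa\le\sigma(u)\le2\kappa\delta$. Moreover,

$$\big|\,\|R(\Delta)\|-\sigma(u+\Delta)\big|\le\tfrac\kappa2\|\Delta\|^2\quad\text{if }u+\Delta\in\mathbf B(\bar u,1/\kappa).$$

Testing (16) with the step to a nearest point of $S$ bounds its value by $2\kappa\delta^2$. The optimal step consequently satisfies $\|\Delta\|\le2\kappa^2k\delta$, and it stays in $\mathbf B(\bar u,1/\kappa)$. By (4),

$$\operatorname{dist}(u+\Delta,S)\le\kappa\big(2\kappa\sqrt k+2\kappa^5k^2\big)\delta^2\le4\kappa^6k^2\delta^2.$$

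This proves (b) with $\pi(s)=2s+6$. □

The estimates for (16) hold unconditionally. Thus first and second derivatives contain enough information for quadratic convergence under (4), and only the cost of using them is at issue. For $m=0$, problem (16) is a single linear program.

Theorem 3 restricts the step length, the constants and the neighborhood. We remove these quantitative restrictions for the following class of methods.

**Definition 2** An *explicit method* consists of a fixed order of differentiation and, for each $(n,l,m)$, a subproblem that can be constructed in time polynomial in $n+l+m$. The subproblem is a Boolean combination of polynomial equations and inequalities with integer coefficients and polynomially bounded degrees. Its parameters are the current point $u$ and the values and derivatives of $f$ and $G$ at $x$ up to the given order. Its unknowns are $u^+$ and auxiliary variables. It must be solvable for all values of the parameters, and any solution gives an *admissible successor* $u^+$.

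This covers iterations made of polynomially many arithmetic operations, comparisons, square roots, spectral decompositions, and linear or convex quadratic programs. The programs are expressed through their optimality conditions or certificates of unsolvability. Levenberg–Marquardt and LP-Newton iterations are examples. An iteration may also ask for an arbitrary stationary point of a nonconvex quadratic program over a nonempty polytope. The definition makes no provision for memory, evaluations at several points, or global nonconvex minimization as in (16).

We call the method *superlinear at* $\bar u$ if, for every sequence $u^j\to\bar u$ outside $S$ and all admissible successors $u^{j,+}$,

$$u^{j,+}\to\bar u,\qquad\operatorname{dist}(u^{j,+},S)=o(\operatorname{dist}(u^j,S)). \tag{17}$$

This follows from (5) with any constant and any neighborhood.

Fix an explicit method and a formula $\varphi$ as in Sect. 3. Let $E$ be the set of pairs $(a,\varepsilon)$ with $\varepsilon>0$ such that, for problem (13) with $\tau\equiv\varepsilon$, some admissible successor of $u(a)$ fails to reveal a solution. Call $a$ *exceptional* if $(a,\varepsilon)\in E$ for arbitrarily small $\varepsilon$.

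**Lemma 4** *Suppose that $\varphi$ is satisfiable and that the exceptional set contains a nontrivial interval. Then there are a $C^\infty$ function $\tau\ge0$ and a point $\bar a$ such that $u(\bar a)$ belongs to $S_0$, is $\kappa_0$-calm for (13), and the method is not superlinear at $u(\bar a)$.*

*Proof* Let all points of $I_1=[a_1-\rho_1,a_1+\rho_1]$ be exceptional, where $0<\rho_1\le1$. Put $\rho_j=8^{1-j}\rho_1$, and fix a small $\eta\in(0,1)$.

Given $a_j\in I_1$, choose $\varepsilon_j\le\eta\rho_j^{\,j}$, smaller than its predecessors, with $(a_j,\varepsilon_j)\in E$. Choose a corresponding successor $u^{j,+}$ that reveals no solution, and let $a_j^+$ be its first component. Set

$$a_{j+1}=\begin{cases}a_j-\rho_j/2&\text{if }a_j^+\ge a_j,\\ a_j+\rho_j/2&\text{otherwise.}\end{cases}$$

The intervals $I_j=[a_j-\rho_j,a_j+\rho_j]$ are nested and shrink to a point $\bar a$.

Let $\chi:\mathbf R\to[0,1]$ be a $C^\infty$ function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\chi_j(a)=\chi((a-a_j)/\rho_j)$. The support of $\chi_{j+1}$ lies in $I_j$, at distance at least $\rho_j/4$ from both $a_j$ and $a_j^+$. Define

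$$\tau=\varepsilon_1-\sum_{j\ge1}(\varepsilon_j-\varepsilon_{j+1})\chi_{j+1}.$$

For each $k$, the $k$th derivative of the $j$th term is bounded by $\eta\rho_j^{\,j-k}$ times a constant depending only on $k$. Hence $\tau$ is $C^\infty$, and for small $\eta$ it satisfies the bounds in Proposition 3(b). By telescoping, $\tau\ge0$ and $\tau(\bar a)=0$. Likewise, $\tau=\varepsilon_j$ near $a_j$, and $\tau\ge\varepsilon_j$ outside the support of $\chi_{j+1}$.

Thus $\bar u=u(\bar a)\in S_0$ is $\kappa_0$-calm. The points $u^j=u(a_j)$ are infeasible and tend to $\bar u$. At $u^j$ the subproblem is the same as for $\tau\equiv\varepsilon_j$, so $u^{j,+}$ is an admissible successor.

Suppose that (17) holds. Then $u^{j,+}$ is within $o(\varepsilon_j)$ of some $\hat u^j\in S$, and $\hat u^j\to\bar u$. For large $j$, Proposition 3(b) gives $\hat u^j\in S_0$. Its first component $\hat a_j$ satisfies $|\hat a_j-a_j^+|<\rho_j/4$, so $\tau(\hat a_j)\ge\varepsilon_j$. By (15), $u^{j,+}$ reveals a solution, contrary to its choice. □

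The class ∃ℝ consists of the decision problems reducible in polynomial time to solvability of Boolean combinations of polynomial equations and inequalities over the reals [15]. The inclusion coNP ⊆ ∃ℝ would give every unsatisfiable formula a short certificate consisting of real numbers. It is an analogue of NP = coNP and is not expected to hold.

**Theorem 4** *Unless* coNP ⊆ ∃ℝ, *every explicit method fails to be superlinear at some $\kappa_0$-calm KKT pair of a problem (1) with $C^\infty$ data. The primal part of this pair can be taken to be a global minimizer satisfying MFCQ, with quadratic growth away from the set of minimizers.*

*Proof* We use a standard consequence of quantifier elimination [2, Chap. 14]. Let a subset of $\mathbf R$ be defined by a first-order formula of length $\ell$, with integer coefficients, degrees at most $\ell$, and a bounded number of quantifier alternations. It is then described by sign conditions on integer polynomials whose degrees and coefficient lengths are at most $2^{\operatorname{poly}(\ell)}$. By Cauchy's root bound, there is a fixed polynomial $\pi$ such that the set either contains or is disjoint from

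$$\big(0,\ 2^{-2^{\pi(\ell)}}\big]. \tag{18}$$

The right endpoint is obtained from $1/2$ by $\pi(\ell)$ squarings. It therefore has an existential definition of polynomial length.

Suppose that some explicit method is superlinear at all pairs of the kind described in the theorem. Given a formula, transform it into $\varphi$ by Theorem A. For $\tau\equiv\varepsilon$, the parameters of the subproblem at $u(a)$ are explicit polynomials in $(a,\varepsilon)$ of degree at most two. Hence $E$ has an existential definition that can be constructed in polynomial time. The exceptional set has a definition of polynomial length with one more block of quantifiers.

Let $a_*$ be the right endpoint of (18) for the exceptional set. Next let $\varepsilon_*$ be the right endpoint of (18) for the set $\{\varepsilon\mid(a_*,\varepsilon)\in E\}$, which again has an existential definition of polynomial length.

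If $\varphi$ is satisfiable, Lemma 4 and Proposition 3(a) show that the exceptional set contains no interval. So $a_*$ is not exceptional, and consequently $(a_*,\varepsilon_*)\notin E$. If $\varphi$ is unsatisfiable, a successor exists by Definition 2 and cannot reveal a solution, so $(a_*,\varepsilon_*)\in E$.

Unsatisfiability is therefore equivalent to the existential sentence $(a_*,\varepsilon_*)\in E$, which is constructed in polynomial time. Hence coNP ⊆ ∃ℝ. □

## 6 Concluding remarks

The difference between equality and inequality constraints found in [12] for stabilized SQP reflects a difference in computational complexity. Under the stated conjectures, and for the classes of iterations in Theorems 3 and 4, no choice of subproblem gives the usual local estimates from the error bound alone. Near a noncritical multiplier, SOSC at that multiplier yields a radius and an evaluation count that are independent of the dimension and of the margin of strict complementarity. Without it, no polynomial-time method has such a radius unless NP = RP.

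The exponents in Theorem 1 have not been optimized. We do not know whether the hardness in Theorem 2 persists when, in addition, the stabilized SQP subproblems are solvable with steps bounded by an absolute constant times the distance to the solution set.

## References

1. Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. **195**, 783–792 (2022)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
3. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. **29**, 161–186 (1994)
4. Chung, S.J.: NP-completeness of the linear complementarity problem. J. Optim. Theory Appl. **60**, 393–399 (1989)
5. Facchinei, F., Fischer, A., Herrich, M.: An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. Math. Program. **146**, 1–36 (2014)
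6. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738 (2023)
7. Fernández, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. **125**, 47–73 (2010)
8. Fernández, D., Solodov, M.V.: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. **22**, 384–407 (2012)
9. Fischer, A.: Local behavior of an iterative framework for generalized equations with nonisolated solutions. Math. Program. **94**, 91–124 (2002)
10. Fischer, A., Herrich, M., Izmailov, A.F., Solodov, M.V.: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Comput. Optim. Appl. **63**, 425–459 (2016)
11. Hang, N.T.V., Sarabi, E.: Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741 (2026)
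12. Izmailov, A.F., Solodov, M.V.: Stabilized SQP revisited. Math. Program. **133**, 93–120 (2012)
13. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
14. Paradise, O.: Smooth and strong PCPs. Comput. Complex. **30**, Article 1 (2021)
15. Schaefer, M., Štefankovič, D.: Fixed points, Nash equilibria, and the existential theory of the reals. Theory Comput. Syst. **60**, 172–193 (2017)
16. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theor. Comput. Sci. **47**, 85–93 (1986)
17. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. **11**, 253–275 (1998)
18. Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. **15**, 239–249 (2001)
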